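\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,mathrsfs}
\allowdisplaybreaks
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}^2}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Sharp Anchoring Threshold of the Progressive Hedging Algorithm for Bounded Monotone Stochastic Variational Inequality Problems without Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
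\maketitle

\begin{abstract}
The convergence theorem of Chen, Huang and Zhang for the Halpern-type relaxed inertial inexact progressive hedging algorithm (PHA) assumes a square-integrable nonanticipativity multiplier. We study the algorithm without this assumption. The mapping is monotone and Lipschitz, and the constraint set is bounded, closed and convex. The errors, the inertial steps and the deviations of the relaxation parameters from a constant in $(0,2)$ are summable. Suppose that the anchor weights $\alpha_k$ decrease to zero and that $\kappa=\lim_k(1/\alpha_{k+1}-1/\alpha_k)$ exists in $[0,\infty]$. We prove that all weak cluster points of the decisions are solutions, for every feasible problem of this kind, if and only if $\kappa<2$. For $\alpha_k=c/(k+1)$ this means $c>1/2$. A single affine problem in $\R^3$, with a unique solution and countably many scenario polytopes that contain a common cube, defeats every $c\in[0,1/2)$, for every penalty and every starting point. The counterexample for $c=1/2$ uses infinite-dimensional decisions.
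\end{abstract}

\textbf{Key words:} Stochastic variational inequality; progressive hedging algorithm; Halpern iteration; induced constraints; counterexample.

\vspace{0.5em}
\textbf{AMS subject classifications:} 47J25; 65K15; 90C15; 90C33

\section{Introduction}

Stochastic variational inequalities (SVIs for short) describe optimal or equilibrium decisions taken under uncertainty. In the multi-stage model of Rockafellar and Wets \cite{RW17}, a decision has to be feasible in each scenario and may use only the information already revealed. The second requirement, nonanticipativity, is priced by a multiplier. A solution together with such a multiplier solves the SVI in extensive form.

The progressive hedging algorithm (PHA for short) of Rockafellar and Wets \cite{RW91} updates the decision and the multiplier together. Rockafellar and Sun \cite{RS19} applied it to monotone SVIs, where it is a case of Spingarn's method of partial inverses \cite{Spingarn}. Recent inexact variants can be found in \cite{BLP,ZYS}. In infinite dimensions Spingarn's method may converge only weakly \cite{BuiC}. Chen, Huang and Zhang \cite{CHZ} therefore equipped the PHA with Halpern's anchor \cite{Halpern}, along with relaxation, inertia and inexact subproblems. They obtained strong convergence in general probability spaces, provided that the extensive form is solvable. Their only conditions on the anchor weights are $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, and their experiments use $\alpha_k=1/(2000(k+1))$.

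The constraints written down in \cite{CHZ} are stagewise, and then every solution has a multiplier (Remark \ref{stagewise}). The proof given there applies to any closed convex constraint set, in particular to the scenario constraints of \cite{RW17}. For these, the multiplier is a real restriction. When infinitely many future scenarios induce constraints on an earlier decision, multipliers may exist only as singular functionals on $L^\infty$, even under strict feasibility \cite{RW76}. The SVI then has a solution, but the operator iterated by the PHA has no fixed point.

The closest earlier work on this situation is that of Ryu, Liu and Yin \cite{RLY}. For finite-dimensional convex programs with a finite optimal value and no duality gap, they showed that the objective values of the Douglas--Rachford method approach the optimum on average and along a subsequence. Park and Ryu \cite{PR} studied the residuals of Halpern's iteration in the absence of fixed points. When a fixed point exists, the weights $1/(k+2)$ give residuals of order $1/k$ \cite{Lieder}, and the continuous-time anchor $c/t$ with $c<1$ gives the order $t^{-c}$ \cite{SPR}. These results do not tell whether the decisions of an anchored method solve a variational inequality that has no multiplier.

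In this paper we answer that question for monotone Lipschitz mappings and bounded closed convex constraint sets, under the summability conditions (A3) below. For nonincreasing weights $\alpha_k\to0$ such that $1/\alpha_{k+1}-1/\alpha_k$ has a limit $\kappa$, the weak cluster points are guaranteed to be solutions exactly when $\kappa<2$ (Theorem \ref{main}). Thus the constant in $\alpha_k=c/(k+1)$, which plays no role in the convergence theorem of \cite{CHZ}, has the critical value $1/2$. Below this value the algorithm fails on one strictly feasible problem with three here-and-now variables. That covers the original PHA and the parameters tested in \cite{CHZ}. At $c=1/2$ it fails on a problem with decisions in $\ell^2$.

The threshold has a simple explanation. The dual iterates may grow almost like $\sqrt{k}$, and the gap function is controlled by their size times the residual. The anchor damps a slow rotation only at the rate $k^{-c}$. Our examples start such rotations again and again, and use very rare scenarios to amplify what is left of them into jumps of fixed size.

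Section 2 collects the tools and the model. Section 3 states the results and proves the positive one. Section 4 constructs the counterexamples by means of a continuous-time system, and Section 5 justifies the passage from that system to the algorithm.

\section{Preliminaries}

We first record three facts about monotone mappings and sequences, and then describe the model.

\subsection{Variational Analysis}

Let $D$ be a closed convex subset of a Hilbert space, with normal cone $N_D$ and metric projection $\Pi_D$. A point $x\in D$ solves $\mathrm{VI}(F,D)$ if $\inner{F(x)}{w-x}\ge0$ for all $w\in D$.

\begin{lemma}\label{basic}
Let $F$ be monotone and Lipschitz, and let $D$ be nonempty, bounded, closed and convex.
\begin{enumerate}[(i)]
\item For $r>0$, the resolvent $Z=(I+r^{-1}(F+N_D))^{-1}$ is everywhere defined and single-valued, and $2Z-I$ is nonexpansive (\cite[Theorem 3]{R70}, \cite[Corollary 23.11]{BC}).
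\item $\mathrm{VI}(F,D)$ has a solution. A point $x\in D$ is one if and only if $\inner{F(w)}{x-w}\le0$ for all $w\in D$ (\cite[Chapter III]{KS}).
\end{enumerate}
\end{lemma}

We call a continuous affine mapping $f$ \emph{skew} if $\inner{f(x)-f(w)}{x-w}=0$ for all $x,w$.

\begin{lemma}\label{interior}
If $f$ is skew and injective, and $f(\xi)=0$ for some $\xi\in\operatorname{int}D$, then $\xi$ is the only solution of $\mathrm{VI}(f,D)$.
\end{lemma}
\begin{proof}
Let $x$ be a solution. The affine function $w\mapsto\inner{f(x)}{w-x}$ is nonnegative on $D$, and by skewness it vanishes at the interior point $\xi$. Hence $f(x)=0$.
\end{proof}

\begin{lemma}\label{xu}
Suppose that nonnegative numbers satisfy $t_{k+1}\le(1-\gamma_k)t_k+\gamma_k\rho_k+d_k$ for large $k$, where $\gamma_k\le1$, $\sum\gamma_k=\infty$ and $\sum d_k<\infty$. Then $\limsup t_k\le\limsup\rho_k$.
\end{lemma}

This is \cite[Lemma 2.5]{Xu}, applied to the positive part of $t_k-\limsup_j\rho_j$.

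\subsection{Multi-stage SVIs with General Constraint Sets}

Let $(\Omega,\mathscr F,\mathbb P)$ be a complete probability space with sub-$\sigma$-algebras $\mathscr F_0\subset\dots\subset\mathscr F_{N-1}$. Let $\cL$ be the space of square-integrable $\R^d$-valued random vectors, each divided into $N$ stages, and let $\norm{\cdot}$ be its norm. The nonanticipativity subspace $\cN$ consists of the vectors whose stage $i$ is $\mathscr F_i$-measurable for every $i$. We write $\cM=\cN^\perp$, and $P_\cN,P_\cM$ for the orthogonal projections.

Given $\cC\subset\cL$ and $F:\cL\to\cL$, the multi-stage SVI is the problem
\begin{equation}\label{SVI}
\mathrm{VI}(F,\cK),\qquad \cK=\cC\cap\cN .
\end{equation}
A multiplier for a solution $x^*$ is an element $y^*\in\cM$ with $-F(x^*)-y^*\in N_\cC(x^*)$. The constraint set is \emph{scenario-wise} if $\cC=\{x\mid x(\omega)\in C(\omega)\text{ a.s.}\}$.

\begin{remark}\label{stagewise}
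In \cite{CHZ}, $C(\omega)$ is a product of $\mathscr F_i$-measurable closed convex sets $C_i(\omega)$. Then $P_\cN\cC\subset\cC$, and $-P_\cM F(x^*)$ is a multiplier for any solution $x^*$. Our counterexamples lie outside this class and do not contradict \cite{CHZ}.
\end{remark}

\section{Algorithm and Convergence Analysis}

This section determines which anchor weights can do without a multiplier. We assume the following.
\begin{enumerate}
\item[(A1)] $\cC$ is bounded, closed and convex, and $\cK\ne\emptyset$.
\item[(A2)] $F$ is monotone and Lipschitz with constant $L_F$.
\end{enumerate}
By Lemma \ref{basic}, problem \eqref{SVI} is then solvable.

We recall \cite[Algorithm 1]{CHZ}. Start from $x^{-1},x^0\in\cN$ and $y^{-1},y^0\in\cM$. At iteration $k$, put $\hat x^k=x^k+\theta_k(x^k-x^{k-1})$ and $\hat y^k=y^k+\theta_k(y^k-y^{k-1})$. Find $\tilde x^k$ such that
\[
\tilde z^k=\Pi_\cC\big(\hat x^k-r^{-1}[F(\tilde x^k)+\hat y^k]\big)\quad\text{satisfies}\quad\norm{\tilde x^k-\tilde z^k}\le\varepsilon_k .
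\]
With $e^k=F(\tilde x^k)-F(\tilde z^k)$, update
\begin{equation}\label{alg}
\begin{aligned}
x^{k+1}&=\alpha_kx^0+(1-\alpha_k)\big[(1-\beta_k)\hat x^k+\beta_kP_\cN\tilde z^k\big],\\
y^{k+1}&=\alpha_ky^0+(1-\alpha_k)\big[\hat y^k+\beta_kP_\cM(r\tilde z^k+e^k)\big].
\end{aligned}
\end{equation}
We always identify a pair $(x,y)\in\cN\times\cM$ with $u=x-r^{-1}y$. A \emph{run} is a sequence generated in this way that satisfies the following condition.
\begin{enumerate}
\item[(A3)] $r>0$, $\alpha_k,\theta_k\in[0,1)$, $\beta_k\in(0,2)$, and for some $\beta\in(0,2)$,
\[
\sum_k\big(\varepsilon_k+\theta_k\norm{u^k-u^{k-1}}+|\beta_k-\beta|\big)<\infty .
\]
\end{enumerate}
The conditions on $\varepsilon_k$ and $\theta_k$ follow from those of \cite{CHZ}. The condition on $\beta_k$ is narrower than theirs, but it holds in their experiments.

Let $Z=(I+r^{-1}(F+N_\cC))^{-1}$, and define
\[
v(u)=P_\cN(u-Z(u))+P_\cM Z(u),\qquad S=I-\beta v .
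\]
By orthogonality, $\norm{v(u)}=\norm{P_\cN u-Z(u)}$. An \emph{exact orbit} with anchor $u^0$ is a sequence satisfying
\begin{equation}\label{exact}
u^{k+1}=\alpha_ku^0+(1-\alpha_k)S(u^k),\qquad k\ge k_0 .
\end{equation}
Part (ii) of the next lemma is a version of \cite[Lemma 4]{RLY} for variational inequalities. Part (iii) rests on the equivalence with a proximal point method found in \cite{CHZ}.

\begin{lemma}\label{step}
Assume (A1)--(A2).
\begin{enumerate}[(i)]
\item $S$ is nonexpansive.
\item For $u\in\cL$, $z=Z(u)$ and $w\in\cK$,
\begin{align}
\inner{F(z)}{z-w}&\le r\inner{v(u)}{u-w}-r\norm{v(u)}^2,\label{gap}\\
\norm{S(u)-w}^2&\le\norm{u-w}^2-2\beta r^{-1}\inner{F(z)}{z-w}.\label{energy}
\end{align}
\item In every run, $\{x^k\}$ is bounded, and $u^{k+1}=\alpha_ku^0+(1-\alpha_k)S(u^k)+d^k$ with $\sum\norm{d^k}<\infty$. Hence any exact orbit $\{\bar u^k\}$ with the same anchor and parameters satisfies
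\begin{equation}\label{track}
\norm{u^{k+1}-\bar u^{k+1}}\le(1-\alpha_k)\norm{u^k-\bar u^k}+\norm{d^k}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $J=I-v$. The mapping $2J-I=(P_\cN-P_\cM)(2Z-I)$ is nonexpansive. Both $J$ and $S$ are convex combinations of it and the identity.

(ii) Since $r(u-z)-F(z)\in N_\cC(z)$, we have $\inner{F(z)}{z-w}\le r\inner{u-z}{z-w}$. Splitting along $\cN$ and $\cM$ shows that $\inner{u-z}{z-w}=\inner{v(u)}{J(u)-w}$, which gives \eqref{gap}. Expanding the square and using $\beta<2$ gives \eqref{energy}.

(iii) The sequences $\tilde z^k$ and $\hat x^k-x^k$ are bounded, and $|1-\beta_k|\to|1-\beta|<1$. So $x^k$ is bounded by \eqref{alg}, and therefore so is $v(u^k)$. The definition of $\tilde z^k$ says that $\tilde z^k=Z(\hat u^k-r^{-1}e^k)$. Thus \eqref{alg} reads
\[
u^{k+1}=\alpha_ku^0+(1-\alpha_k)\big[(1-\beta_k)\hat u^k+\beta_kJ(\hat u^k-r^{-1}e^k)\big].
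\]
It follows that $\norm{d^k}\le3\norm{\hat u^k-u^k}+2r^{-1}L_F\varepsilon_k+|\beta_k-\beta|\,\norm{v(u^k)}$, which is summable.
\end{proof}

\begin{theorem}\label{positive}
Assume (A1)--(A2). Let $\alpha_k\in(0,1)$ be nonincreasing, with $\alpha_k\to0$ and
\begin{equation}\label{kappa}
\limsup_{k\to\infty}\Big(\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\Big)<2 .
\end{equation}
Then every run satisfies
\[
\operatorname{dist}(x^k,\cC)\to0,\qquad \sup_{w\in\cK}\inner{F(x^k)}{x^k-w}\to0,
\]
and every weak cluster point of $\{x^k\}$ solves \eqref{SVI}. Moreover, $\{x^k\}$ converges strongly to a solution in each of the following cases:
\begin{enumerate}[(a)]
\item the solution is unique and $\cN$ is finite-dimensional;
\item $F$ is strongly monotone;
\item $F(x)(\omega)=f(x(\omega),\omega)$ with $f(\cdot,\omega)$ continuous and strictly monotone, and the elements of $\cC$ have a common square-integrable majorant.
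\end{enumerate}
\end{theorem}
\begin{proof}
Condition \eqref{kappa} implies $\sum\alpha_k=\infty$. By \eqref{track} and Lemma \ref{xu}, the distance between the run and the exact orbit started at $u^0$ tends to zero. It therefore suffices to treat that orbit, which is itself a run. Fix a solution $x^*$, and put $z^k=Z(u^k)$, $v^k=v(u^k)$ and
\[
a_k=\alpha_k\norm{u^k-x^*}^2,\qquad b_k=\frac{\norm{u^{k+1}-u^k}}{\sqrt{\alpha_k}},\qquad \eta_k=\max\{0,\inner{F(x^*)}{x^*-z^k}\}.
\]
The sequences $v^k$ and $\eta_k$ are bounded. The argument has three steps.

Step 1. We bound the growth of $u^k$. By \eqref{energy}, monotonicity and $\alpha_{k+1}\le\alpha_k$,
\[
a_{k+1}\le(1-\alpha_k)a_k+\alpha_k\big(\alpha_k\norm{u^0-x^*}^2+4r^{-1}\eta_k\big).
\]
Lemma \ref{xu} gives
\begin{equation}\label{A}
A:=\limsup a_k\le4r^{-1}\limsup\eta_k<\infty .
\end{equation}

Step 2. We bound the residual by comparing consecutive steps, as in \cite{Wittmann,Xu}. From \eqref{exact},
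\[
\norm{u^{k+2}-u^{k+1}}\le(1-\alpha_{k+1})\norm{u^{k+1}-u^k}+(\alpha_k-\alpha_{k+1})\norm{u^0-S(u^k)}.
\]
Choose $\kappa'\in(0,2)$ such that $\alpha_k-\alpha_{k+1}\le\kappa'\alpha_k\alpha_{k+1}$ for large $k$, and let $\gamma=(2-\kappa')/4$. For large $k$ we then have $\alpha_k/\alpha_{k+1}\le(1-\kappa'\alpha_{k+1})^{-1}$ and
\[
(1-\alpha_{k+1})(1-\kappa'\alpha_{k+1})^{-1/2}\le1-\gamma\alpha_{k+1}.
\]
Consequently, for large $k$,
\[
b_{k+1}\le(1-\gamma\alpha_{k+1})b_k+2\alpha_{k+1}\sqrt{\alpha_k}\,\norm{u^0-S(u^k)}.
\]
Since $\sqrt{\alpha_k}\norm{u^0-S(u^k)}=\sqrt{a_k}+o(1)$, Lemma \ref{xu} gives $\limsup b_k\le2\sqrt A/\gamma$. The identity $(1-\alpha_k)\beta v^k=\alpha_k(u^0-u^k)-(u^{k+1}-u^k)$ now yields
\begin{equation}\label{res}
\limsup\norm{v^k}/\sqrt{\alpha_k}\le\beta^{-1}(1+2/\gamma)\sqrt A .
\end{equation}

Step 3. We feed the second bound back into the first. By \eqref{res}, $\norm{x^k-z^k}=\norm{v^k}\to0$. So all weak cluster points of $\{z^k\}$ lie in $\cK$, and hence $\eta_k\to0$. By \eqref{A}, $A=0$. Then \eqref{gap} and \eqref{res} give
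\[
-\eta_k\le\sup_{w\in\cK}\inner{F(z^k)}{z^k-w}\le r\norm{v^k}\big(\norm{u^k-x^*}+\operatorname{diam}\cK\big)\to0 .
\]
By (A2), the supremum also tends to zero with $x^k$ in place of $z^k$. Monotonicity and Lemma \ref{basic}(ii) show that weak cluster points are solutions, and (a) follows.

We also obtain $\inner{F(z^k)-F(x^*)}{z^k-x^*}\to0$, which settles (b). In case (c), every subsequence has a further subsequence along which the nonnegative integrand of this inner product tends to zero a.s. Pointwise boundedness and strict monotonicity give $z^k\to x^*$ a.s.\ along it, and dominated convergence applies.
\end{proof}

The next theorem shows that neither the constant nor the strict inequality in \eqref{kappa} can be improved.

\begin{theorem}\label{negative}
Let $\chi_k>0$ and $\chi_k\to0$.
\begin{enumerate}[(i)]
\item There is a problem on a countable probability space with the following properties. The subspace $\cN$ consists of the constant vectors in $\R^3$, and $F(x)=(1-x_2,1+x_1,1)$. The constraint set is scenario-wise, with uniformly bounded polytopes $C(\omega)\supset[0,\frac12]^3$. The only solution is $0$. Yet every run with $k\alpha_k=c+O(\chi_k)$ for some $c\in[0,\frac12)$ satisfies
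\[
\limsup_{k\to\infty}x_3^k\ge\tfrac12 .
\]
\item There is a problem satisfying (A1)--(A2), with affine $F$ and a unique solution, on which every run with $k\alpha_k=\frac12+O(\chi_k)$ has a weak cluster point of $\{x^k\}$ other than the solution.
\end{enumerate}
\end{theorem}

Sections 4 and 5 contain the proof. Together, the two theorems give the threshold.

\begin{theorem}\label{main}
Let $\alpha_k\in(0,1)$ be nonincreasing with $\alpha_k\to0$, and suppose that $\kappa=\lim_k(1/\alpha_{k+1}-1/\alpha_k)$ exists in $[0,\infty]$. If $\kappa<2$, then on every problem satisfying (A1)--(A2), all weak cluster points of $\{x^k\}$ in every run are solutions. If $\kappa\ge2$, there is such a problem on which every run violates this conclusion.
\end{theorem}
\begin{proof}
The first claim is contained in Theorem \ref{positive}. If $\kappa\ge2$, then $k\alpha_k\to c=1/\kappa\in[0,\frac12]$ by the Stolz--Ces\`aro theorem. Apply Theorem \ref{negative} with $\chi_k=|k\alpha_k-c|+1/(k+1)$.
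\end{proof}

\begin{remark}
With $\chi_k=1/(k+1)$, the problem in Theorem \ref{negative}(i) serves for all weights $c/(k+1)$ with $0\le c<\frac12$ at once. The problem in (ii) is scenario-wise for $\ell^2$-valued decisions, but not in its $\R^d$-valued representation. We leave open the case $c=\frac12$ for scenario-wise data in $\R^d$. Also, Theorem \ref{positive} does not assert convergence of the whole sequence when there are several solutions.
\end{remark}

\section{Counterexamples}

Both examples are of gliding hump type. The scenarios are grouped into levels of rapidly decreasing probability, and each level causes a jump on its own time scale.

Let $\cX$ be a separable Hilbert space with norm $|\cdot|$, let $f:\cX\to\cX$ be skew, and let $s$ be a linear functional of norm one. \emph{Level} $n\ge1$ consists of a nonempty closed convex subset $B_n$ of the unit ball and triples $(e_j,I_j,\pi_j)$, $1\le j\le J_n$, whose dependence on $n$ we suppress. Here $e_j\in\cX$ with $1\le|e_j|\le2$, the set $I_j\subset[-2,2]$ is a closed interval, and $\pi_j>0$. We require
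\begin{equation}\label{nested}
B_{n+1}\subset\{x\in B_n\mid\inner{e_j}{x}\in I_j,\ 1\le j\le J_n\}.
\end{equation}
Let $Q_j$ be the orthogonal projection onto $e_j^\perp$. Let $D_j$ be a closed convex set between the balls of radii $1$ and $2$ in $e_j^\perp$; if $\cX=\R^3$, we take a square. Define $\Omega=\{(n,j)\mid n\ge1,\ 0\le j\le J_n\}$ and
\[
C(n,0)=B_n,\qquad C(n,j)=\{z\mid\inner{e_j}{z}\in I_j,\ Q_jz\in D_j\}\quad(j\ge1).
\]
These sets lie in the ball of radius $3$, and their intersection is $\bigcap_nB_n$.

Given positive probabilities on $\Omega$, we work in $L^2(\Omega;\cX)$. Let $\cN$ be the constants, let $\cC$ be the selections of $C$, and let $F(x)=f\circ x$. Then (A1)--(A2) hold, and \eqref{SVI} is $\mathrm{VI}(f,\bigcap_nB_n)$. The case $\cX=\ell^2$ also fits Section 2.2. Indeed, give $l\in\{1,2,\dots\}$ probability $2^{-l}$, independently of $\omega$. The map $x\mapsto2^{l/2}x_l(\omega)$ is an isometry onto a scalar space $\cL$, and it takes $\cN$ onto the functions measurable with respect to $l$.

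On the time scale of level $n$, an anchor with $k\alpha_k\to c$ leads to the system
\begin{equation}\label{limit}
\left\{
\begin{aligned}
&x(t)\ \text{solves}\ \mathrm{VI}\Big(f-\sum\nolimits_j\lambda_j(t)e_j,\ B_n\Big),\\
&\lambda_j'+\frac ct\lambda_j=\pi_j\big(\zeta_j-\inner{e_j}{x}\big),\qquad -\lambda_j\in N_{I_j}(\zeta_j),\qquad\lambda_j(0)=0 .
\end{aligned}\right.
\end{equation}
A solution consists of Lipschitz functions $\lambda_j$ and measurable functions $x,\zeta_j$ that satisfy these relations for a.e.\ $t$. Note that $\lambda_j>0$ forces $\zeta_j=\min I_j$.

\begin{definition}
Fix times $T_n>0$. Level $n$ \emph{jumps at $c$} if every solution of \eqref{limit} on $[0,T_n]$ has $s(x(t))\ge\frac12$ on a set of positive measure.
\end{definition}

\begin{theorem}\label{transfer}
Let $\chi_k>0$ with $\chi_k\to0$, and let $\Gamma_1\subset\Gamma_2\subset\cdots$ be compact subsets of $[0,\frac12]$. Suppose that, for each $n$, level $n$ jumps at every $c\in\Gamma_n$. Then there are positive probabilities on $\Omega$ such that $\limsup_ks(x^k)\ge\frac12$ for every run with $k\alpha_k=c+O(\chi_k)$ and $c\in\bigcup_n\Gamma_n$.
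\end{theorem}

We postpone the proof to Section 5. The examples use one more fact.

\begin{lemma}\label{unique}
Any two solutions of \eqref{limit} on $[0,T]$ have the same functions $\lambda_j$.
\end{lemma}
\begin{proof}
Mark the second solution by tildes. Adding the two variational inequalities gives $\sum_j(\lambda_j-\tilde\lambda_j)\inner{e_j}{x-\tilde x}\ge0$. Also $(\lambda_j-\tilde\lambda_j)(\zeta_j-\tilde\zeta_j)\le0$. Hence $\sum_j\pi_j^{-1}(\lambda_j-\tilde\lambda_j)^2$ is nonincreasing, and it vanishes at $0$.
\end{proof}

The first example treats $c<\frac12$.

\begin{example}\label{ex1}
Let $\cX=\R^3$, $s(x)=x_3$ and $f(x)=(1-x_2,1+x_1,1)$. For level $n$, put $\delta=10^{-n}$, $a=(10^{-7}\delta^2)^n$, $T_n=2/(a^2\delta)$ and
\begin{gather*}
B_n=[-2\delta,\tfrac12]\times[-5\delta,\tfrac12]\times[-2\delta,\tfrac12],\\
e_1=(1,0,a),\qquad e_2=(0,1,0),\qquad e_3=(0,0,1),\\
I_1=[-\delta-2a\delta,2],\qquad I_2=I_3=[-\delta,2],\qquad\pi_1=\pi_2=1,\qquad\pi_3=a^2 .
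\end{gather*}
Condition \eqref{nested} holds, and $\bigcap_nB_n=[0,\frac12]^3$. All components of $f$ are positive on this cube, so $0$ is the only solution. It is interior to every $C(\omega)$ and $f(0)\neq0$, so it has no multiplier.
\end{example}

\begin{proposition}\label{jump1}
In Example \ref{ex1}, level $n$ jumps at every $c\in[0,\frac12-\frac1{2n}]$.
\end{proposition}
\begin{proof}
Consider a solution of \eqref{limit} on $[0,T_n]$. Identify $\R^2$ with $\mathbb C$, keeping the real inner product. Define $\lambda^*=1+\delta+\ii(1-\delta)$, and introduce $\xi=\xi_1+\ii\xi_2$, $X=X_1+\ii X_2$, $\sigma$ and $g$ by
\begin{gather*}
\lambda_1+\ii\lambda_2=\lambda^*+\ii\xi,\qquad X=(x_1+\delta)+\ii(x_2+\delta),\\
\sigma=x_3+2\delta\in[0,0.7],\qquad g=1-a\lambda_1-\lambda_3 .
\end{gather*}
Let $R=[-\delta,\frac12+\delta]\times[-4\delta,\frac12+\delta]$. The variational inequality in \eqref{limit} splits into
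\begin{gather}
X\in R,\qquad\inner{\ii(X-\xi)}{W-X}\ge0\quad\forall\,W\in R,\label{plane}\\
g>0\ \Rightarrow\ \sigma=0,\qquad g<0\ \Rightarrow\ x_3=\tfrac12 .\label{switch}
\end{gather}
By Lemma \ref{interior}, $X=\xi$ when $\xi\in\operatorname{int}R$. While $\lambda_1,\lambda_2>0$, we have
\begin{equation}\label{ode12}
\lambda_1'+\frac ct\lambda_1=-X_1-a\sigma,\qquad\lambda_2'+\frac ct\lambda_2=-X_2,
\end{equation}
that is, $\xi'+c\xi/t=\ii(X+a\sigma)+\ii c\lambda^*/t$. Furthermore,
\begin{equation}\label{ode3}
\lambda_3'+\frac ct\lambda_3\ge a^2(\delta-\sigma),\qquad\text{with equality when }\lambda_3>0 .
\end{equation}
By \eqref{switch} and continuity, it is enough to show that $g$ takes a negative value. Suppose instead that $g\ge0$ on $[0,T_n]$. We reach a contradiction in five steps.

Step 1. We compute the initial phase. Let $t_1=(1+c)(1-2\delta)/(4\delta)$, and let $t_2$ be the positive root of
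\[
\frac{\delta t}{1+c}=1+\delta+\frac{c(1-2\delta)}t .
\]
Then $t_1<(1+c)/\delta\le t_2\le2/\delta$. On $[0,t_2]$ take
\begin{gather*}
x_1=x_3=-2\delta,\qquad\lambda_1=\frac{\delta t}{1+c},\qquad\lambda_3=\frac{a^2\delta t}{1+c},\qquad\zeta_j=\min I_j,\\
(x_2,\lambda_2)=\begin{cases}\big(-5\delta,\ 4\delta t/(1+c)\big),&t\le t_1,\\ \big(-\delta-c(1-2\delta)/t,\ 1-2\delta\big),&t>t_1 .\end{cases}
\end{gather*}
The differential equations hold and $x\in B_n$. Moreover $1-x_2-\lambda_1\ge0$, $g>0$ and $1+x_1-\lambda_2\ge0$, with equality in the last relation for $t>t_1$. So this solves \eqref{limit} on $[0,t_2]$. By Lemma \ref{unique}, our solution has the same $\lambda_j$ there. In particular,
\[
\xi(t_2)=-\delta-\ii c(1-2\delta)/t_2,\qquad\text{so}\qquad\delta\le|\xi(t_2)|\le4\delta/3 .
\]

Step 2. We show that an oscillation of order $t^{-c}$ survives. Put
\[
\bar\xi(t)=-c\lambda^*t^{-c}\int_0^\infty(t-\ii\theta)^{c-1}\exp(-\theta)\,d\theta .
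\]
Integration by parts gives $\bar\xi'+c\bar\xi/t=\ii\bar\xi+\ii c\lambda^*/t$. Since $|\lambda^*|<3/2$ and $c/t_2\le\delta/3$,
\[
|\bar\xi(t)|\le c|\lambda^*|/t\le\min\{\delta/2,\,1/t\}\qquad(t\ge t_2).
\]
Thus $Y=\xi-\bar\xi$ satisfies $\delta/2\le|Y(t_2)|\le2\delta$. While $\lambda_1,\lambda_2>0$,
\[
(t^cY)'=t^c\big[\ii(X-\bar\xi)+\ii a\sigma\big].
\]
By skewness and \eqref{plane} with $W=\bar\xi$,
\[
\inner{\ii(X-\bar\xi)}{Y}=\inner{\ii(X-\xi)}{X-\bar\xi}\le0 .
\]
Equality holds if $|Y|<\delta/2$, because then $|\xi|<\delta$ and $X=\xi$. Hence, almost everywhere, $(t^c|Y|)'\le at^c\sigma$, and $(t^c|Y|)'\ge-at^c\sigma$ where $|Y|<\delta/2$. Integrate the first inequality from $t_2$. Integrate the second from the last time in $[t_2,t]$ at which $|Y|\ge\delta/2$. With $\mu(t)=\int_{t_2}^t\sigma$, we get
\begin{equation}\label{amp}
\frac\delta2\Big(\frac{t_2}t\Big)^c-a\mu(t)\le|Y(t)|\le2\delta\Big(\frac{t_2}t\Big)^c+a\mu(t).
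\end{equation}
If $a\mu(t)\le\delta/10$, this gives $|\xi|\le3\delta$ and so $\lambda_1,\lambda_2\in[\frac12,2]$. By continuity, these bounds and \eqref{amp} hold as long as $a\mu(t)\le\delta/10$.

Step 3. We locate the first zero of $g$. Until it occurs, $\sigma=0$ and $\lambda_3=a^2\delta t/(1+c)$. This expression exceeds $1$ at $T_n$. So $g$ has a first zero $\tau>t_2$, and $\lambda_3(\tau)\in[\frac12,1]$ gives
\[
\frac1{2a^2\delta}\le\tau\le\frac3{2a^2\delta}.
\]
Put $\rho=\delta(t_2/\tau)^c$. Then $\delta a^{2c}/2\le\rho\le\delta$. Because $1-2c\ge1/n$,
\begin{equation}\label{small}
a/\rho\le2a^{1-2c}/\delta\le10^{-6}\delta .
\end{equation}
This is the only place where $c<\frac12$ is used.

Let $L=12\rho/(a\delta)$. As $L\le12/a\le1/(2a^2\delta)$, we have $\tau+L\le\min\{2\tau,T_n\}$. Let $\tau'$ be the largest time in $[\tau,\tau+L]$ with $a\mu(\tau')\le\rho/10$. On $[\tau,\tau']$, estimate \eqref{amp} and $|\bar\xi|\le1/\tau\le\rho/20$ give
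\begin{equation}\label{annulus}
\rho/5\le|\xi|\le3\rho .
\end{equation}

Step 4. We prove that $E=\{t\in[\tau,\tau']\mid g(t)=0\}$ is small. Almost everywhere on $E$ we have $g'=0$ and $\lambda_3=1-a\lambda_1\in(0,1)$. There \eqref{ode3} gives $|\lambda_3'|\le0.7a^2+c/\tau\le a^2$, so $|\lambda_1'|\le a$. By \eqref{ode12}, $|X_1|\le3a<\delta$. Thus $X_1$ is interior to its interval, and \eqref{plane} forces $X_2=\xi_2$. Since $|\xi_2|\le3\delta$, the coordinate $X_2$ is interior too, and \eqref{plane} forces $X_1=\xi_1$. Therefore
\[
|\xi_1|\le3a\qquad\text{a.e.\ on }E .
\]

Let $U=\{t\in[\tau,\tau']\mid|\xi_1|<\rho/10\}$. On $U$ we have $\xi\in\operatorname{int}R$, so $\xi_1'=-\xi_2-c\lambda_2/t$. By \eqref{annulus}, $0.17\rho\le|\xi_2|\le3\rho$ on $U$, while $c\lambda_2/t\le\rho/20$. Hence on each component of $U$ the function $\xi_1$ is monotone, with $\rho/10\le|\xi_1'|\le4\rho$. Each component thus meets $E$ in measure at most $60a/\rho$.

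On a component containing neither $\tau$ nor $\tau'$, the function $\xi_1$ crosses the whole interval $(-\rho/10,\rho/10)$. Such a component has length at least $1/20$, so $U$ has at most $20L+2$ components. Since $\sigma=0$ a.e.\ where $g>0$,
\[
\mu(\tau')\le|E|\le(20L+2)\,\frac{60a}\rho\le\frac{15000}\delta .
\]
By \eqref{small}, $a\mu(\tau')<\rho/10$. Consequently $\tau'=\tau+L$.

Step 5. We compare the two ends of the interval $[\tau,\tau+L]$. By \eqref{ode3}, the derivative of $t^c(\lambda_3-a^2\delta t/(1+c))$ is at least $-a^2t^c\sigma$. This function vanishes at $\tau$, so
\[
\lambda_3(\tau+L)-\lambda_3(\tau)\ge\tfrac23a^2\delta L-a^2\mu(\tau+L)>7a\rho .
\]
By \eqref{annulus}, $a\lambda_1$ changes by at most $6a\rho$. Hence $g(\tau+L)<g(\tau)=0$, a contradiction.
\end{proof}

At $c=\frac12$ estimate \eqref{small} is lost. The second example compensates by bringing many rotations into phase.

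\begin{example}\label{ex2}
For level $n$, put $\delta=\delta_n=10^{-n}$, $m=m_n=10^4\delta^{-6}$ and $\gamma=\gamma_n=\delta/\sqrt m$. For $1\le j\le m$, put
\[
\nu_j=2\pi\cdot100^j+\pi/4,\qquad a_j=a_{n,j}=\gamma\nu_j^{-1/2}/6 .
\]
Let $\cX$ be the Hilbert sum of $\R$ and the blocks $\R^{m_n}\times\R^{m_n}$, $n\ge1$. Write its points as $x=(s,(\xi^n,\eta^n)_{n\ge1})$, and let $\mathbf 1$ denote a vector of ones. Define
\[
f(x)=\big(1,\ (-\eta^n,\ \xi^n-\gamma_n\mathbf 1)_{n\ge1}\big).
\]
This is a skew mapping of $\cX$, since $|\gamma_n\mathbf 1|=\delta_n$ is square-summable. Let $B_n$ be given by
\begin{gather*}
-2\delta_n\le s\le\tfrac12,\qquad|(\xi^l,\eta^l)|\le3\delta_l\quad(l\ge n),\\
\xi^l_j=a_{l,j}(s+2\delta_l),\qquad\eta^l_j=0\qquad(l<n,\ 1\le j\le m_l).
\end{gather*}
Level $n$ has $2m+1$ triples. For $1\le j\le m$ they are
\begin{align*}
\inner{e_j}{x}&=\xi^n_j-a_js,&I_j&=\{2\delta a_j\},&\pi_j&=\nu_j\sqrt m,\\
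\inner{e_{m+j}}{x}&=\eta^n_j,&I_{m+j}&=\{0\},&\pi_{m+j}&=\nu_j/\sqrt m .
\end{align*}
The last triple, indexed by $*$, has $\inner{e_*}{x}=s$ and $I_*=[-\delta,2]$. Its rate $\pi_*$ is chosen below. We take $T_n=2$.

The sets $B_n$ lie in the unit ball and satisfy \eqref{nested}. Their intersection is a segment parametrized by $s\in[0,\frac12]$. On it $\inner{f(x)}{w-x}=s(w)-s(x)$, so the only solution is the point with $s=0$.
\end{example}

\begin{proposition}\label{jump2}
In Example \ref{ex2}, one can choose $\pi_*>0$ so that level $n$ jumps at $c=\frac12$.
\end{proposition}
\begin{proof}
We drop the superscript $n$, and put $\sigma=s+2\delta\in[0,1]$ and $g=1+\sum_{j\le m}a_j\lambda_j-\lambda_*$. The blocks $l<n$ contribute nothing to the variational inequality in \eqref{limit}, because $\eta^l=0$ on $B_n$. The blocks $l>n$ decouple and are solved by $(\gamma_l\mathbf 1,0)$. The coordinate $s$ equals $-2\delta$ where $g>0$, and $\frac12$ where $g<0$. By Lemma \ref{interior}, block $n$ is given by
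\begin{equation}\label{block}
\xi_j=\gamma+\lambda_{m+j},\qquad\eta_j=-\lambda_j,
\end{equation}
whenever this point has norm less than $3\delta$. In that case $W_j=\xi_j+\ii\eta_j/\sqrt m$ satisfies
\begin{equation}\label{W}
W_j'+\frac{W_j-\gamma}{2t}=\ii\nu_j(W_j-a_j\sigma).
\end{equation}
Also $\lambda_*'+\lambda_*/(2t)=\pi_*(\delta-\sigma)$ when $\lambda_*>0$.

Step 1. We solve \eqref{W} for $\sigma=0$. The solution is $W_j=\gamma\Psi(\nu_jt)$, where
\[
\Psi(t)=\frac1{2\sqrt t}\int_0^t\theta^{-1/2}\exp(\ii(t-\theta))\,d\theta,\qquad\Psi(0)=1 .
\]
Clearly $|\Psi|\le1$. Fresnel's integral and one integration by parts give
\[
\Big|\Psi(t)-\frac{\sqrt\pi}{2\sqrt t}\exp(\ii(t-\pi/4))\Big|\le\frac1t .
\]
Let $\psi=\operatorname{Im}\Psi$, so that $\psi'=\operatorname{Re}\Psi-\psi/(2t)$. Since $\nu_j>600$, it follows that
\begin{equation}\label{psi}
|\psi(t)|\le\min\{t,1,2t^{-1/2}\},\qquad\psi'(t)\ge\tfrac13\nu_j^{-1/2}\quad\text{for }|t-\nu_j|\le1 .
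\end{equation}
As $\nu_{j+1}\ge99\nu_j$, geometric sums give $\sum_j\psi(\nu_jt)^2\le6$. For this solution $\eta_j=\delta\psi(\nu_jt)$ and $|\xi|\le\delta$, so $|(\xi,\eta)|\le\sqrt7\,\delta<3\delta$.

Step 2. We arrange that $g$ vanishes at $t=1$ and is nonnegative before. Put
\[
H(t)=\sum_{j\le m}\nu_j^{-1/2}\psi(\nu_jt),\qquad\epsilon=\frac{\delta^2}{6\sqrt m},\qquad b=1-\epsilon H(1),\qquad\pi_*=\frac{3b}{2\delta}.
\]
Since $|H|\le0.05$, we have $0.99\le b\le1.01$ and $\pi_*\le2/\delta$. For $\sigma=0$ we get $\lambda_*=bt$, and $g$ becomes
\[
\bar g(t)=b(1-t)+\epsilon\big(H(1)-H(t)\big).
\]
We claim that $H(1)-H(t)\ge-6(1-t)$ on $[0,1]$. For $t\le\frac12$ this follows from $|H|\le0.05$. For $t>\frac12$, the terms with $\nu_j(1-t)\le1$ are nonnegative by \eqref{psi}. Each other term is at least $-5/\nu_j$, and these sum to at least $-6(1-t)$.

Thus $\bar g\ge0$ on $[0,1]$, and the functions obtained with $\sigma=0$ solve \eqref{limit} there. By Lemma \ref{unique}, every solution has the same $\lambda_j$ and $\lambda_*$ on $[0,1]$.

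Step 3. We show that $g$ becomes negative right after $t=1$. By \eqref{psi}, $\bar g'(1)\le-\epsilon m/3$. For any solution and any $t>1$ close to $1$, continuity gives $\lambda_*>0$ and the validity of \eqref{block} and \eqref{W}. Since $0\le\sigma\le1$, variation of constants yields
\[
|W_j(t)-\gamma\Psi(\nu_jt)|\le\nu_ja_j(t-1),\qquad|\lambda_*(t)-bt|\le\pi_*(t-1).
\]
Now $\sqrt m\sum_j\nu_ja_j^2=\epsilon m/6$, so $|g-\bar g|\le(\epsilon m/6+2/\delta)(t-1)$. Therefore
\[
\limsup_{t\downarrow1}\frac{g(t)}{t-1}\le-\frac{\epsilon m}6+\frac2\delta=-\frac{100}{36\delta}+\frac2\delta<0 .
\]
Hence $s=\frac12$ a.e.\ on an interval to the right of $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{negative}]
For (i), apply Theorem \ref{transfer} and Proposition \ref{jump1} with $\Gamma_n=[0,\frac12-\frac1{2n}]$. For (ii), apply Theorem \ref{transfer} and Proposition \ref{jump2} with $\Gamma_n=\{\frac12\}$. The bounded sequence $\{x^k\}$ then has a weak cluster point with $s\ge\frac12$, whereas the solution has $s=0$.
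\end{proof}

\section{The Proof of Theorem \ref{transfer}}

Call an exact orbit \eqref{exact} an \emph{$n$-orbit} if
\[
1\le k_0\le n,\qquad\norm{u^0},\norm{u^{k_0}}\le n,\qquad\tfrac1n\le r\le n,\qquad\tfrac1n\le\beta\le2-\tfrac1n,
\]
and $|k\alpha_k-c|\le n\chi_k$ for all $k\ge k_0$ and some $c\in\Gamma_n$. Steps 1--3 prove the following claim, and Step 4 deduces the theorem from it.

\medskip
\noindent\textbf{Claim.} For every $n$ and $q>0$ there is $\bar p(n,q)>0$ with the following property. Suppose that $0<p\le\bar p(n,q)$ and that the probabilities are positive, with
\[
\mathbb P(n,0)\ge q,\qquad\mathbb P(n,j)=p\pi_j|e_j|^2\quad(j\ge1),\qquad\mathbb P(\text{levels above }n)\le p^2 .
\]
Then every $n$-orbit has $s(x^k)>\frac12-\frac1n$ for some $k\ge n$.

\medskip
Suppose that the claim fails. Then there are probabilities and $n$-orbits violating it along a sequence $p\to0$. We may assume that the corresponding numbers in $\Gamma_n$ converge to some $c\in\Gamma_n$. We shall construct a solution of \eqref{limit} on $[0,T_n]$ with $s(x)\le\frac12-\frac1n$ a.e., which is impossible because level $n$ jumps at $c$.

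Put $h=\beta rp$, and consider the indices $k_0\le k\le T_n/h+1$. Constants $M$ and $O(\cdot)$ do not depend on $p$ or $k$. Note that $h$ and $p$ are comparable and $\alpha_k\le M/k$. We regard a sequence as the step function that takes its $k$th value on $[hk,h(k+1))$, extended by a constant to $[0,hk_0)$.

Step 1. We find the limit of the decisions. Write $z^k=Z(u^k)$ and $\bar z^k=\E z^k$. Then \eqref{exact} reads
\begin{align}
x^{k+1}&=\alpha_kx^0+(1-\alpha_k)\big[x^k+\beta(\bar z^k-x^k)\big],\label{xk}\\
y^{k+1}&=\alpha_ky^0+(1-\alpha_k)\big[y^k+\beta r(z^k-\bar z^k)\big],\label{yk}
\end{align}
and in each scenario $\omega$,
\begin{equation}\label{normal}
\inner{f(z^k)+y^k+r(z^k-x^k)}{z^k-w}\le0\qquad\forall\,w\in C(\omega).
\end{equation}
Since $|z^k|\le3$ and $|1-\beta|\le1-1/n$, we have $|x^k|\le M$. By \eqref{energy}, $\norm{y^k}\le M\sqrt k$, and so $|y^k(n,0)|\le M\sqrt k$ as well. Hence
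\begin{align*}
\beta(\bar z^k-x^k)&=x^{k+1}-x^k+O(1/k),\\
\beta r\big(z^k(n,0)-\bar z^k\big)&=y^{k+1}(n,0)-y^k(n,0)+O(k^{-1/2}).
\end{align*}
Multiply by $h$ and sum over any interval of indices. Both right-hand sides then tend to zero. Along a subsequence, the bounded step functions $x^k$, $\bar z^k$ and $z^k(n,0)$ therefore have a common weak limit $x$ in $L^2(0,T_n;\cX)$. Closed convex sets are weakly closed, so $x(t)\in B_n$ and $s(x(t))\le\frac12-\frac1n$ a.e.

Step 2. We derive the second line of \eqref{limit}. Define
\[
\lambda_j^k=p\pi_j\inner{e_j}{y^k(n,j)},\qquad\zeta_j^k=\inner{e_j}{z^k(n,j)}\in I_j .
\]
By \eqref{yk},
\begin{equation}\label{lk}
\lambda_j^{k+1}-\lambda_j^k=\alpha_k(\lambda_j^0-\lambda_j^k)+(1-\alpha_k)h\pi_j\big(\zeta_j^k-\inner{e_j}{\bar z^k}\big).
\end{equation}
Because $|y(\omega)|\le\norm{y}/\sqrt{\mathbb P(\omega)}$, both $\lambda_j^0$ and $\lambda_j^{k_0}$ are $O(\sqrt p)$. It follows that
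\[
|\lambda_j^k|\le M(\sqrt p+hk),\qquad|\lambda_j^{k+1}-\lambda_j^k|\le M(h+\sqrt p/k).
\]
The terms $\sqrt p/k$ add up to $O(\sqrt p\log(1/p))$, which tends to zero. By the Arzel\`a--Ascoli theorem, along a further subsequence $\lambda_j^k$ converges uniformly to a Lipschitz function $\lambda_j$ with $\lambda_j(0)=0$. We may also assume that $\zeta_j^k$ converges weakly to an $I_j$-valued function $\zeta_j$.

On compact subsets of $(0,T_n]$, the step functions $\alpha_k/h$ converge uniformly to $c/t$. Summing \eqref{lk} therefore gives the differential equation in \eqref{limit}. Next, use \eqref{normal} in scenario $(n,j)$ with $w-z^k$ parallel to $e_j$, and multiply by $p\pi_j$. This gives $\lambda_j^k(\zeta_j^k-\zeta)\le Mp$ for all $\zeta\in I_j$. One factor converges uniformly and the other weakly. Taking for $\zeta$ the endpoints of $I_j$, we conclude that $-\lambda_j\in N_{I_j}(\zeta_j)$ a.e.

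Step 3. We derive the variational inequality in \eqref{limit}. Define a random orthogonal projection $Q$ as follows. It equals $I$ on the levels below $n$ and at $(n,0)$. It equals $Q_j$ at $(n,j)$ for $j\ge1$, and $0$ on the levels above $n$. Those last levels contribute at most $p\norm{y^k}=O(\sqrt p)$ to $\E y^k$, and $\E y^k=0$. Hence
\begin{equation}\label{mean}
\E[Qy^k]=-\sum\nolimits_j\lambda_j^ke_j+O(\sqrt p).
\end{equation}

For $w\in B_n$, the point $z^k+Q(w-z^k)$ belongs to $C(\omega)$ in every scenario, by \eqref{nested} and $|w|\le1$. Insert it into \eqref{normal} and take expectations. Since $\mathbb P(Q\ne I)=O(p)$, we may replace $Q$ by $I$ in the terms without $y^k$, at a cost of $O(p)$. Skewness of $f$ then gives
\begin{multline}\label{test}
\inner{f(w)+\E[Qy^k]}{\bar z^k-w}+\E\inner{Qy^k}{z^k-\bar z^k}\\
+r\E|z^k-x^k|^2+r\inner{\bar z^k-x^k}{x^k-w}\le Mp .
\end{multline}

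Consider the nonnegative convex function $V(u)=r|x|^2+r^{-1}\E|Qy|^2$. The brackets in \eqref{xk} and \eqref{yk} are the components of $S(u^k)$. Expand the squares, and use $\beta\le2$ together with $\E|z^k-x^k|^2=|\bar z^k-x^k|^2+\E|z^k-\bar z^k|^2$. The result is
\[
\frac{V(S(u^k))-V(u^k)}{2\beta}\le r\inner{\bar z^k-x^k}{x^k}+\E\inner{Qy^k}{z^k-\bar z^k}+r\E|z^k-x^k|^2 .
\]
Also $V(u^{k+1})\le\alpha_kV(u^0)+V(S(u^k))$. Combining these two bounds with \eqref{mean} and \eqref{test}, we obtain
\begin{multline*}
\Big\langle f(w)-\sum\nolimits_j\lambda_j^ke_j,\ \bar z^k-w\Big\rangle-r\inner{\bar z^k-x^k}{w}\\
\le\frac{V(u^k)-V(u^{k+1})}{2\beta}+M\Big(\frac1k+\sqrt p\Big).
\end{multline*}

Let $w(\cdot):[0,T_n]\to B_n$ be continuous. Take $w=w(hk)$, multiply by $h$ and sum over $k$. Since $V\ge0$ and $V(u^{k_0})\le M$, the right-hand side is at most $o(1)$. By Steps 1 and 2,
\[
\int_0^{T_n}\Big\langle f(w(t))-\sum\nolimits_j\lambda_j(t)e_j,\ x(t)-w(t)\Big\rangle\,dt\le0 .
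\]
By density, this holds for all measurable $B_n$-valued functions $w(\cdot)$. Let $w(\cdot)$ equal a constant $w_0$ on an arbitrary measurable set and $x(\cdot)$ elsewhere, and let $w_0$ run through a countable dense subset of $B_n$. Since $\inner{f(w_0)}{x-w_0}=\inner{f(x)}{x-w_0}$, the first line of \eqref{limit} holds a.e. The claim is proved.

Step 4. We choose the probabilities. Let $q_1=\frac12$. Given $q_n$, choose $p_n\in(0,\bar p(n,q_n)]$ with
\[
p_n\Big(1+\sum\nolimits_j\pi_j|e_j|^2\Big)\le q_n/2,\qquad\text{and put}\qquad q_{n+1}=p_n^2/4 .
\]
Set $\mathbb P(n,j)=p_n\pi_j|e_j|^2$ for $j\ge1$, and $\mathbb P(n,0)=q_n$ for $n\ge2$. Level $n\ge2$ has mass at most $3q_n/2$, and $q_{n+1}\le q_n/32$. So the levels above $n$ have mass at most $2q_{n+1}\le p_n^2$. The total mass assigned so far is at most $\frac14$, and we give the rest to $(1,0)$. The claim now applies to every $n$.

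Finally, take a run as in the theorem and let $\epsilon>0$. By Lemma \ref{step}(iii), there is $k_0\ge1$ with $\sum_{k\ge k_0}\norm{d^k}<\epsilon$. By \eqref{track}, the exact orbit with anchor $u^0$ that starts from $u^{k_0}$ stays within $\epsilon$ of the run. It is an $n$-orbit for all large $n$. The claim therefore gives $\limsup_ks(x^k)\ge\frac12-\epsilon$, and $\epsilon$ was arbitrary. \qed

\end{document}
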